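# Sharp moments in Crofton's formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Crofton's formula gives the mean number of points at which a random line meets the boundary of a set. We determine which higher moments this number has when the set is compact and satisfies an outside rolling ball condition. In every dimension $d\ge2$ the fourth moment is finite, while all moments of larger order can be infinite, even under two-sided rolling conditions. More generally, for a compact submanifold of Hölder smoothness $s\ge2$, of any dimension and codimension, the volume of a $j$-dimensional section by a random affine subspace has tail $O(T^{-s(j+2)})$. This exponent is optimal, and for hypersurfaces the moment of order $s(j+2)$ is finite. We deduce bounds, uniform in the sample size, for the Monte Carlo error of two surface area estimators. We also find the optimal moment threshold for nodal volumes of Gaussian fields with smoothness $s\ge2$, iid components, and non-degenerate value and gradient.

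## 1 Introduction

Counting the intersections of a surface with random lines is a standard way of measuring its area (see Baddeley and Jensen (2005)). Aaron, Cholaquidis and Fraiman (2022) use this method when the set $S\subset\mathbb R^d$ is known only through points inside it. Assuming that a ball of radius $\alpha$ rolls on both sides of $\partial S$, they estimate the number of intersections of each line with $\partial S$, and then average over simulated lines.

Crofton's formula gives the mean of such an average, but its accuracy depends on the higher moments of the counts. The rolling conditions do not make the counts bounded, as the boundary modelled on $x^5\sin(1/x)$ in that paper shows. The aim of this work is to answer the following question: *how many moments does the number of intersections have?*

The answer is four, in every dimension, and the outside rolling condition is enough (Theorems 1 and 3). In particular, the result applies to every $\alpha$-convex hull. Under both rolling conditions we obtain

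$$\int\#(\partial S\cap L)^4\,d\mu(L)\le C_d\Big(\frac{\operatorname{diam}S}{\alpha}\Big)^3|\partial S|_{d-1},$$

where $\mu$ is the invariant measure on lines.

We then treat the general Crofton formula. For a compact submanifold of smoothness $s\ge2$ and sections of dimension $j$, the critical exponent is $s(j+2)$, whatever the dimensions of the manifold and of the ambient space (Theorems 2 and 3). To see where it comes from, take a ripple of wavelength $h$ and height $h^s$. It produces sections of volume about $1/h$ when the subspace passes within $h^s$ of $j+2$ points in general position, which has probability about $h^{s(j+2)}$. We prove that no manifold in the class does worse.

The second moment of the line count is classical. It is given by a double integral over the surface (see Pohl (1968) and Steinerberger (2022)). Under both rolling conditions the kernel is $O(\|x-y\|^{3-d})$, so the variance is finite. We know of no earlier determination of the critical exponent.

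The closest results on higher moments concern zeros of random fields. Armentano et al. (2023), building on Nualart and Wschebor (1991), treat scalar fields. For a Gaussian field with $C^s$ paths, $s$ an integer, and non-degenerate value and gradient, they obtain the moments of order less than $2s-2$. Gass and Stecconi (2023) obtain the moment of order $p$ for $C^p$ Gaussian fields whose derivatives up to order $p-1$ are non-degenerate; see also Ancona and Letendre (2023). These works cover fields that we do not, and they give more moments when more derivatives are non-degenerate. With only the value and gradient non-degenerate, Corollary 2 gives the optimal order $s(m+1)$ for a scalar field on $\mathbb R^m$. For the nodal length of a planar $C^2$ field, this raises the order from two to six.

Several ideas in the proofs are borrowed. The use of Rolle's theorem to turn many zeros into small values is as in Nualart and Wschebor (1991). Weighting tuples of points by the size of their simplex comes from the theory of $k$-plane transforms (Drury (1984); see also Gressman (2011)). Our treatment of near-critical values follows Yomdin (1983). We also use the square function of Dorronsoro (1985) and Jones (1989), and regularization by inf-convolution (Lasry and Lions (1986)).

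Section 2 fixes the notation and the shape restrictions. Section 3 recalls Crofton's formula and the two estimators. The results are stated in Section 4 and proved in the Appendix.

## 2 Some preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,\rho)$ for a closed ball, and $B(S,\varepsilon)$ for the set of points at distance at most $\varepsilon$ from $S$. The $j$-dimensional Hausdorff measure of $A$ is $|A|_j$, so that $|A|_0=\#A$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the dimensions and on $s$.

**Definition 1.** A compact set $S\subset\mathbb R^d$ satisfies the *outside $\alpha$-rolling condition* if every $y\in\partial S$ lies on the boundary of an open ball of radius $\alpha$ disjoint from $S$. It satisfies the *inside $\alpha$-rolling condition* if every $y\in\partial S$ lies in a closed ball of radius $\alpha$ contained in $S$.

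The $\alpha$-convex hull $C_\alpha(\mathcal X)$ of a bounded set $\mathcal X$ is the complement of the union of all open balls of radius $\alpha$ that miss $\mathcal X$ (see Rodríguez-Casal (2007)). It lies in the closed convex hull of $\mathcal X$. Taking limits of those balls shows that it satisfies the outside condition.

**Definition 2.** Let $s\ge2$ and $k=\lceil s\rceil-1$. The space $\Lambda^s$ consists of the functions on $\mathbb R^m$ with bounded derivatives up to order $k$, whose derivatives of order $k$ are Hölder with exponent $s-k$. The norm $\|f\|_s$ is the largest of these bounds and Hölder constants. A submanifold is *of class $\Lambda^s$* if locally, after a rigid motion, it is the graph of a map with components in $\Lambda^s$.

Thus $\Lambda^2=C^{1,1}$, and for integer $s$ every $C^s$ manifold is of class $\Lambda^s$. A compact domain with $\Lambda^2$ boundary satisfies both rolling conditions for some $\alpha$ (Walther (1999)).

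Suppose that $\|f\|_s\le1$ and that $g-f$ is affine. Then $\nabla g$ is $C$-Lipschitz. On a cube of side $t\le1$, the Taylor polynomial $P$ of $g$, of degree less than $s$, satisfies

$$|g-P|\le Ct^s,\qquad\|\nabla g-\nabla P\|\le Ct^{s-1}.\tag{1}$$

## 3 Crofton's formula

### 3.1 Random flats

Affine subspaces will be called flats. For each codimension $r$, let $\mu$ be the motion-invariant measure on flats: the direction is uniform, and the translation has Lebesgue measure on its orthogonal complement. For a compact $C^1$ submanifold $M$ of dimension $m$, and $j=m-r\ge0$, Crofton's formula reads

$$\int|M\cap E|_j\,d\mu(E)=c_{d,m,j}\,|M|_m$$

(see Federer (1969)). We use two descriptions of $\mu$.

**(F1)** After a permutation of the coordinates, every flat is the graph of an affine map $\mathbb R^{d-r}\to\mathbb R^r$ whose linear coefficients lie in $[-1,1]$. To see this, choose a maximal minor and apply Cramer's rule. In the chart given by the coefficients of the map, $\mu$ has a positive continuous density. The flats meeting a bounded set are therefore covered by finitely many bounded sets of coefficients, on which $\mu$ is comparable to Lebesgue measure.

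**(F2)** Put Lebesgue measure on the pairs $(A,b)$, where $b\in\mathbb R^r$ and $A$ is an $r\times d$ matrix with singular values in $[1/2,1]$. Its image under $(A,b)\mapsto\{z:Az=b\}$ is non-zero, locally finite and motion-invariant. Hence it is a positive multiple of $\mu$.

### 3.2 Two estimators of surface area

Let $\mathcal X\subset S\subset B(0,R)$, with $\mathcal X$ finite and non-empty. Aaron, Cholaquidis and Fraiman (2022) replace $\#(\partial S\cap L)$ by one of two counts:

- $\check n_\alpha(L)=\#(\partial C_\alpha(\mathcal X)\cap L)$;
- $\hat n_\varepsilon(L)$, which is twice the number of components of $L\cap\{\operatorname{dist}(\cdot,\mathcal X)<4\varepsilon\}$ that meet the Devroye–Wise estimator $B(\mathcal X,\varepsilon)$.

Let $\tilde n$ be either count, with $\varepsilon\le\alpha$. The area estimator is $I=c_{d,d-1,0}^{-1}\int\tilde n\,d\mu$. Its Monte Carlo version is

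$$I_N=\frac{\mu(\mathcal L)}{c_{d,d-1,0}}\,\frac1N\sum_{i=1}^N\tilde n(L_i),$$

where $\mathcal L$ is the set of lines meeting $B(0,R+\alpha)$, and the $L_i$ are iid with law $\mu$ normalized on $\mathcal L$.

## 4 Main results

The first result requires no smoothness of the boundary.

**Theorem 1.** *Let $d\ge2$, and let $S\subset\mathbb R^d$ be a compact set satisfying the outside $\alpha$-rolling condition. Let $\mathcal N$ be the least number of balls of radius $\alpha$ that cover $\partial S$. Then*

$$\int\#(\partial S\cap L)^4\,d\mu(L)\le C_d\Big(1+\frac{\operatorname{diam}S}{\alpha}\Big)^3\alpha^{d-1}\mathcal N.$$

*If $S$ also satisfies the inside $\alpha$-rolling condition, the integral is at most $C_d(\operatorname{diam}S/\alpha)^3|\partial S|_{d-1}$.*

**Remark 1.** The power three cannot be lowered. Fill a ball of radius $R\gg\alpha$ with concentric shells whose widths and gaps are $2\alpha$. The boundary has area of order $R^d/\alpha$, and the integral is of order $R^{d-1}(R/\alpha)^4$.

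**Theorem 2.** *Let $s\ge2$ and $0\le j<m<d$, and put $p=s(j+2)$. Let $M\subset\mathbb R^d$ be a compact $m$-dimensional submanifold of class $\Lambda^s$, and let $E$ range over the flats of codimension $m-j$.*

1. *There is a constant $C_M$ such that, for all $T>0$,*
$$\mu\Big\{E:\ \sup_{x\in\mathbb R^d,\ \rho>0}\rho^{-j}\,|M\cap E\cap B(x,\rho)|_j>T\Big\}\le C_MT^{-p}.$$
*In particular, $\mu\{|M\cap E|_j>T\}=O(T^{-p})$, and $\int|M\cap E|_j^q\,d\mu<\infty$ for $0<q<p$.*

2. *If $m=d-1$, then $\int|M\cap E|_j^p\,d\mu(E)<\infty$.*

The next theorem shows that the exponents in Theorems 1 and 2 are optimal.

**Theorem 3.** *For all $s\ge2$ and $0\le j<m<d$, there is a compact $m$-dimensional submanifold $M\subset\mathbb R^d$ of class $\Lambda^s$ such that*

$$\int|M\cap E|_j^q\,d\mu(E)=\infty\qquad\text{for every }q>s(j+2).$$

*If $s$ is an integer, $M$ can be taken of class $C^s$. If $m=d-1$, it can be taken to bound a compact set satisfying both rolling conditions.*

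**Remark 2.** When $m<d-1$, we do not know whether the moment of order exactly $s(j+2)$ is always finite.

For the estimators of Section 3.2, Aaron, Cholaquidis and Fraiman bound $\hat n_\varepsilon$ pointwise by a multiple of $\varepsilon^{-1/2}$, which diverges as the sample becomes dense. Theorem 1 shows that the number of lines needed for a given simulation error does not grow with the sample.

**Corollary 1.** *In the setting of Section 3.2, assume one of the following:*

- *$\tilde n=\check n_\alpha$;*
- *$\tilde n=\hat n_\varepsilon$, the set $S$ satisfies both $\alpha$-rolling conditions, and $S\subset B(\mathcal X,\varepsilon)$ with $0<\varepsilon\le\alpha/2$.*

*Then, for fixed $\mathcal X$, we have $\mathbb E(I_N-I)^4\le C(d,R,\alpha)\,N^{-2}$.*

The proof of Theorem 2 also applies to random fields.

**Corollary 2.** *Let $s\ge2$, $1\le r\le m$ and $j=m-r$. Let $X_1,\dots,X_r$ be iid centred Gaussian fields on an open set $U\subset\mathbb R^m$, whose paths are almost surely locally in $\Lambda^s$. Assume that $(X_1(x),\nabla X_1(x))$ is non-degenerate for every $x\in U$. For a compact set $U_0\subset U$, put*

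$$Z=|\{x\in U_0:X_1(x)=\dots=X_r(x)=0\}|_j.$$

*Then $\mathbb P(Z>T)=O(T^{-s(j+2)})$. If $r=1$, then $\mathbb EZ^{s(m+1)}<\infty$. For every $s,m,r$ there is an example with $\mathbb EZ^q=\infty$ for all $q>s(j+2)$.*

## 5 Appendix

A *standard affine function* is a random affine function whose coefficients, including the constant term, are independent and uniform on $[-1,1]$. Sums over $h$ run over $h=2^{-\nu}$, $\nu\ge0$.

### 5.1 Some useful lemmas

We quote three known results. The *complexity* of a semialgebraic set is a bound on the ambient dimension and on the number and degrees of the polynomials that define it.

**(J)** (Dorronsoro (1985), Jones (1989).) Let $v:\mathbb R\to\mathbb R$ be 1-Lipschitz, and put

$$\beta_h(x)=h^{-1}\inf_{A\text{ affine}}\ \sup_{[x-h,x+h]}|v-A|.\tag{2}$$

Then $\sum_h\int_0^1\beta_h^2\le C$.

**(S1)** (See Yomdin and Comte (2004), Chapter 4.) A semialgebraic set of complexity $B$ has at most $C(B)$ connected components. Any two points of a component are joined within it by a continuous semialgebraic path of complexity $C(B)$.

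Such a path is piecewise $C^1$. Along it, a polynomial of bounded degree has boundedly many intervals of monotonicity, so its total variation is at most a constant times its oscillation.

**(S2)** (Kurdyka (1992); with parameters, Kurdyka and Parusiński (2006).) A semialgebraic subset of $\mathbb R^N$ of complexity $B$ is a union of at most $C(B)$ pieces with the following property. Any two points $z,z'$ of a piece are joined within it by a piecewise smooth arc of length at most $M_N\|z-z'\|$. The constant $M_N$ depends only on $N$.

The *width* $\omega(x_0,\dots,x_D)$ of a tuple of points is the smallest distance from one of them to the affine hull of the others.

**Lemma 1.** *Suppose that a probability measure gives mass at most $1/(2D+2)$ to the $u$-neighbourhood of every flat of dimension at most $D-1$. Then $D+1$ independent points with this law have width at least $u$ with probability at least $1/2$.*

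*Proof.* For each point, condition on the other $D$ points. Then take a union bound. ∎

**Lemma 2.** *Let $0<q<p$. Let $\Phi_\nu$, $\nu\ge0$, be random variables in $[0,1]$ with $\mathbb E\Phi_\nu^q\le b_\nu2^{-\nu p}$, and put $Y=\sum_\nu2^\nu\Phi_\nu$. Then, with $C=C(p,q)$,*

$$\mathbb P(Y>T)\le C\big(1+\sup_\nu b_\nu\big)T^{-p},\qquad\mathbb EY^p\le C\Big(1+\sum_\nu b_\nu\Big).$$

*Proof.* Let $\eta=(p-q)/(2q)$, and let $i\ge0$ be an integer. The terms with $\nu<i$ add up to less than $2^i$. So if $Y>2^{i+1}$, there is a $\nu\ge i$ with $\Phi_\nu>c\,2^{-(\nu-i)(1+\eta)}$. By Markov's inequality,

$$\mathbb P(Y>2^{i+1})\le C2^{-ip}\sum_{\nu\ge i}b_\nu\,2^{-(\nu-i)(p-q)/2}.$$

This gives the first bound. For the second, multiply by $2^{ip}$ and sum over $i$. ∎

### 5.2 Proof of Theorem 1 and of part 2 of Theorem 2

**Sketch of the proof.** Locally, a section of a hypersurface is the zero set of a fixed function plus a random affine function. We bound its volume by a sum of measures of sublevel sets, and estimate these by testing $j+2$ points at a time. A square function makes the scales summable at the critical exponent. Inf-convolution then removes the need for the inside rolling condition.

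#### 5.2.1 One equation

**Lemma 3.** *Let $f:\mathbb R\to\mathbb R$ satisfy $\|f\|_s\le1$. There are functions $\beta_h:[0,1]\to[0,2]$, with $\sum_h\int_0^1\beta_h^2\le C$, such that whenever $g-f$ is affine,*

$$\#\{x\in[0,1]:g(x)=0\}\le C+C\sum_hh^{-1}\big|\{x\in[0,1]:|g(x)|\le C\beta_h(x)h^s\}\big|_1.$$

*Proof.* Let $k=\lfloor s\rfloor$. Split any finite set of zeros into disjoint blocks of $k+1$ consecutive points, leaving at most $k$ points over. The blocks span disjoint intervals. It is therefore enough to prove the following claim: if a block $x_0<\dots<x_k$ spans an interval $J$ with $h/2<|J|_1\le h$, then $|g(x)|\le C\beta_h(x)h^s$ for every $x\in J$.

By Rolle's theorem, each of $g,g',\dots,g^{(k-1)}$ vanishes somewhere in $J$. Hence

$$\sup_J|g|\le h^{k-1}\operatorname{osc}_Jg^{(k-1)}.\tag{3}$$

*Case $s=k$.* Define $\beta_h$ by (2), with $v=f^{(k-1)}$. Then $\beta_h\le1$, and (J) gives the required sum. Fix $x\in J$ and write $\beta=\beta_h(x)$. Since $g^{(k-1)}-v$ is constant, on $J$ we can write $g=P+e$, where $P$ is a polynomial of degree at most $k$ and $|e^{(k-1)}|\le\beta h$. Taking divided differences,

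$$0=g[x_0,\dots,x_k]=\frac{P^{(k)}}{k!}+\frac{e[x_1,\dots,x_k]-e[x_0,\dots,x_{k-1}]}{|J|_1}.$$

Both divided differences of $e$ are at most $\beta h/(k-1)!$ in absolute value. So $|P^{(k)}|\,|J|_1\le2k\beta h$, and $\operatorname{osc}_Jg^{(k-1)}\le(2k+2)\beta h$. The claim follows from (3).

*Case $s=k+\gamma$ with $0<\gamma<1$.* Put $v=f^{(k)}=g^{(k)}$ and

$$\beta_h(x)=h^{-1-\gamma}\int_{x-h}^{x+h}|v|\,\mathbf 1_{\{|v|\le h^\gamma\}}.$$

Then $\beta_h\le2$, and

$$\sum_h\int_0^1\beta_h\le2\int_{-1}^2|v(y)|\sum_{h:\,h^\gamma\ge|v(y)|}h^{-\gamma}\,dy\le C.$$

By Rolle's theorem $v$ vanishes somewhere in $J$, so $|v|\le h^\gamma$ on $J$. Hence $\operatorname{osc}_Jg^{(k-1)}\le\int_J|v|\le\beta_h(x)h^{1+\gamma}$ for $x\in J$, and (3) again gives the claim. ∎

**Proposition 1.** *Let $D\ge1$ and $p=s(D+1)$. Let $f:\mathbb R^D\to\mathbb R$ satisfy $\|f\|_s\le1$, and let $\ell$ be a standard affine function. Then*

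$$\mathbb E\,\big|\{x\in[0,1]^D:f(x)+\ell(x)=0\}\big|_{D-1}^{\,p}\le C.$$

*Proof.* Put $g=f+\ell$. The coefficients for which $g$ and $\nabla g$ have a common zero in the cube form a Lipschitz image of $[0,1]^D$ in $\mathbb R^{D+1}$, which is a null set. So almost surely the zero set lies in a $C^1$ hypersurface. By the area formula, its measure is then at most the sum, over the $D$ coordinate directions, of the integral of the number of zeros on lines in that direction.

Fix one direction and apply Lemma 3 on each line. The explicit formulas give measurable functions $\beta_h$ on $[0,1]^D$, which do not depend on $\ell$ and satisfy $\sum_h\int\beta_h^2\le C$. This direction contributes at most $C+C\sum_hh^{-1}|Z_h|_D$, where

$$Z_h=\{x\in[0,1]^D:|g(x)|\le C\beta_h(x)h^s\}.$$

Let $\Delta(x_0,\dots,x_D)$ be the absolute value of the determinant with rows $(1,x_a)$. It is a product of $D$ successive heights, so $\Delta\ge\omega^D$. If $|Z_h|_D>0$, Lemma 1 applies to the uniform law on $Z_h$ with $u=c|Z_h|_D$. Thus

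$$|Z_h|_D^{2D+1}\le C\int_{Z_h^{D+1}}\Delta\,dx_0\cdots dx_D.$$

The linear map $\ell\mapsto(\ell(x_a))_a$ has Jacobian $\Delta$, so

$$\Delta\cdot\mathbb P(x_0,\dots,x_D\in Z_h)\le Ch^p\prod_a\beta_h(x_a).$$

It follows that

$$\mathbb E|Z_h|_D^{2D+1}\le Ch^p\Big(\int\beta_h\Big)^{D+1}\le Ch^p\int\beta_h^2.$$

Since $2D+1<p$, Lemma 2 completes the proof. ∎

By rescaling, Proposition 1 holds for any cube, any bound on $\|f\|_s$, and Lebesgue measure on any bounded set of coefficients. The constant then depends on these data.

**Lemma 4.** *Let $f:\mathbb R\to\mathbb R$ be bounded by $B$ and $B$-Lipschitz, with $f(x)+Bx^2/2$ convex. Then*

$$\int_{[-B,B]^2}\#\{x\in[0,1]:f(x)=ax+b\}^4\,da\,db\le C(B).$$

*Proof.* Write $\tilde f(x)=\inf_y\{f(y)+B(x-y)^2\}$, and similarly for other functions. The function $\tilde f$ is bounded by $B$ and $B$-Lipschitz, and $\tilde f(x)-Bx^2$ is concave. Moreover,

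$$\tilde f(x)+Bx^2=\inf_y\Big\{f(y)+\tfrac B2y^2+\tfrac B2(2x-y)^2\Big\}$$

is convex, because the expression in braces is jointly convex. Hence $\tilde f$ has $\Lambda^2$ norm at most $C(B)$.

Let $g(x)=f(x)-ax-b$. A Lipschitz function maps the set where its derivative vanishes or fails to exist onto a null set. So, for almost every $(a,b)$, the function $g$ has finitely many zeros in $[0,1]$, say $n$, and changes sign at each of them. Consider the $n-1$ gaps between these zeros.

On a negative gap, $\tilde g\le g<0$. On a positive gap, let $x$ be a maximum point of $g$. Semiconvexity forces both one-sided derivatives at $x$ to vanish, so $g(y)\ge g(x)-B(y-x)^2/2$ for all $y$. Thus $\tilde g(x)=g(x)>0$. It follows that $\tilde g$ has at least $n-2$ zeros in $[0,1]$.

Completing the square gives

$$\tilde g(x)=\tilde f(x')-ax'-\Big(b-\frac{a^2}{4B}\Big),\qquad x'=x+\frac a{2B}.$$

The map $(a,b)\mapsto(a,b-a^2/(4B))$ preserves Lebesgue measure. We conclude by applying Proposition 1 to $\tilde f$ on $[-1,2]$, with $D=1$ and $s=2$. ∎

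#### 5.2.2 From functions to hypersurfaces

**Lemma 5.** *Let $F:\mathbb R^{d-1}\to\mathbb R$ be $1/(2d)$-Lipschitz, and let $\Gamma$ be its graph over $B(0,1/2)$.*

*(a) If $\|F\|_s\le B$ and $1\le D\le d-1$, then $\int|\Gamma\cap E|_{D-1}^{s(D+1)}d\mu(E)\le C(B)$, where $E$ ranges over the flats of dimension $D$.*

*(b) If $|F|\le B$ and $F(x)-B\|x\|^2/2$ is concave, then $\int\#(\Gamma\cap L)^4d\mu(L)\le C(B)$.*

*Proof.* Write points as $(x,z)\in\mathbb R^{d-1}\times\mathbb R$, and work in one chart of (F1), with $D=1$ in case (b).

Suppose first that the free coordinates of $E$ are $z$ and some $u\in\mathbb R^{D-1}$. On $E$ we have $x=x(z,u)$, with $\|\partial_zx\|\le\sqrt d$. Two solutions of $z=F(x(z,u))$ therefore satisfy $|z-z'|\le\frac12|z-z'|+C\|u-u'\|$. So $\Gamma\cap E$ is a Lipschitz graph over a bounded subset of $\mathbb R^{D-1}$, and its measure is at most $C$.

Otherwise, $E$ is given by $x=(u,A(u))$ and $z=\ell(u)$, where $u\in\mathbb R^D$ and $A,\ell$ are affine with bounded coefficients. Put $f(u)=F(u,A(u))$. Then

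$$|\Gamma\cap E|_{D-1}\le C\,\big|\{u\in[-\tfrac12,\tfrac12]^D:f(u)=\ell(u)\}\big|_{D-1}.$$

For fixed $A$, apply Proposition 1 to $f$ in case (a), and Lemma 4 to a translate of $-f$ in case (b). Then integrate over $A$. ∎

**Proof of Theorem 2, part 2.** Near each of its points, $M$ is a graph over its tangent hyperplane. After a dilation and a cut-off, the graphing function satisfies the assumptions of Lemma 5(a). Finitely many such pieces cover $M$, and we take $D=j+1$. ∎

**Proof of Theorem 1.** By scaling, assume that $\alpha=1$. For a small $\rho=\rho(d)$, there is a smooth $1/(2d)$-Lipschitz function $\psi$ on $\mathbb R^{d-1}$, constant outside a ball, such that $\psi(x)=-\sqrt{1-\|x\|^2}$ for $\|x\|\le\rho$.

For each $y\in\partial S$, choose the centre $o(y)$ of an outside ball. Take a grid of cubes of diameter $\rho/4$. Split the points of $\partial S$ in one cube into at most $C$ classes, so that within each class $o(y)-y$ is within $\rho/4$ of a fixed unit vector.

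Fix a class $\mathcal Y$. Take that unit vector as the last coordinate vector, put the origin in the cube, and write $y=(y',y_d)$. For $y,w\in\mathcal Y$ we have $\|y'-o(w)'\|\le\rho$ and $y_d<o(w)_d$. Since $\|y-o(w)\|\ge1$, this gives

$$y_d\le o(w)_d+\psi(y'-o(w)'),$$

with equality when $w=y$. Hence $\mathcal Y$ lies on the graph of

$$F(x)=\inf_{w\in\mathcal Y}\{o(w)_d+\psi(x-o(w)')\}.$$

This function satisfies the assumptions of Lemma 5(b), with $B=B(d)$.

We have shown that $\int\#(\partial S\cap Q\cap L)^4d\mu\le C$ for every grid cube $Q$. At most $C\mathcal N$ cubes meet $\partial S$, and a line meets at most $C(1+\operatorname{diam}S)$ of them. Hölder's inequality gives the first assertion.

Now assume the inside condition as well, so that $\operatorname{diam}S\ge2$. At $y\in\partial S$ the two balls have a common tangent hyperplane, with unit normal $\eta$. Let $x$ lie in this hyperplane with $\|x-y\|\le1/4$. The segment $\{x+t\eta:|t|\le1/4\}$ has one end in each ball, so it meets $\partial S$. Thus $\partial S$ has area at least $c$ in the open ball of radius $1/2$ about $y$. Taking a maximal 1-separated subset of $\partial S$ gives $\mathcal N\le C|\partial S|_{d-1}$. ∎

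### 5.3 Proof of part 1 of Theorem 2

**Sketch of the proof.** A section is now defined by several equations, and we add them one at a time. It can be large only if, on many small cubes, one equation is nearly degenerate along the zero set of the others. By induction, that zero set does not concentrate in small balls. Hence many tuples of degenerate cubes have large width. A quantitative Sard argument shows that each such tuple is unlikely.

#### 5.3.1 Active and critical cubes

Let $0\le r\le m$ and $j=m-r$. Let $g=(g_1,\dots,g_r)$, with $g_i=f_i+\ell_i$ on $\mathbb R^m$, where $\|f_i\|_s\le1$ and the $\ell_i$ are independent standard affine functions. From now on, cubes are closed dyadic subcubes of $[0,1]^m$. The *descendants of generation $\nu$* of a cube of side $w$ are its subcubes of side $2^{-\nu}w$.

**Definition 3.** A cube of side $t$ is *active* if it contains a point $x$ with $|g_k(x)|\le t^s$ for all $k$. It is *$i$-critical* if such a point can be chosen so that, in addition,

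$$\Big\|\nabla g_i(x)+\sum_{k\ne i}\lambda_k\nabla g_k(x)\Big\|\le Kt^{s-1}\quad\text{for some }\lambda_k\in[-1,1].\tag{4}$$

It is *critical* if it is $i$-critical for some $i$. The constant $K$ is fixed in Lemma 6.

Let $V(g)\in[1,\infty]$ be the least number such that, for every $\nu\ge0$, every cube has at most $V(g)2^{\nu j}$ active descendants of generation $\nu$. Covering the zero set by active cubes gives, for every ball,

$$\big|\{g=0\}\cap[0,1]^m\cap B(x,\rho)\big|_j\le CV(g)\rho^j.\tag{5}$$

**Proposition 2.** *For all $T>0$, we have $\mathbb P(V(g)>T)\le CT^{-s(j+2)}$.*

The proof uses two lemmas, in which $r\ge1$.

**Lemma 6.** *If $K$ is large enough, depending only on $m$ and $s$, then a cube that is not critical has at most $C2^{\nu j}$ active descendants of generation $\nu$.*

*Proof.* Let the cube be $x_0+t[0,1]^m$. Put $\varepsilon=2^{-\nu}$ and $G(x)=g(x_0+tx)/(Kt^s)$. We must cover

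$$\mathcal Z=\{x\in[0,1]^m:\max_k|g_k(x_0+tx)|\le(\varepsilon t)^s\}$$

by $C\varepsilon^{-j}$ sets of diameter at most $C\varepsilon$.

Fix a small $\eta=\eta(m)>0$. By (1), for large $K$ there is a polynomial map $P$, of degree less than $s$, with $\|DG-DP\|\le\eta$ on the cube. On $\mathcal Z$ we have $\|G\|\le\varepsilon$. Also, the least singular value of $DG$ on $\mathcal Z$ is at least $r^{-1/2}$: normalize any combination of the gradients by its largest coefficient, and use the failure of (4). So the least singular value of $DP$ on $\mathcal Z$ is at least $r^{-1/2}/2$.

Split the graph of $P$ over the cube into boundedly many semialgebraic sets of bounded complexity, on each of which the orthogonal projector onto the tangent space varies by at most $\eta/M_{m+r}$. Apply (S2) to each set. Integrating the velocity along the arcs shows that, for $z,z'$ in one of the resulting pieces, $z'-z$ is within $\eta\|z'-z\|$ of the tangent space at $z$.

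This divides $\mathcal Z$ into at most $C$ classes. Subdivide them so that, in each class, the projector onto $\ker DP(x)$ is within $\eta$ of the projector $\pi$ onto a fixed $j$-dimensional subspace.

Let $x,x'$ be in the same class, and let $z,z'$ be the corresponding points of the graph. Then

$$\|P(x')-P(x)\|\le\eta\|x'-x\|+2\varepsilon,\qquad\|z'-z\|\le2\|x'-x\|+2\varepsilon.$$

Choose $v$ with $\|(v,DP(x)v)-(z'-z)\|\le\eta\|z'-z\|$. Since $\operatorname{dist}(v,\ker DP(x))\le2\sqrt r\,\|DP(x)v\|$, we obtain

$$\|(x'-x)-\pi(x'-x)\|\le C_m\eta\|x'-x\|+C_m\varepsilon,$$

where $C_m$ depends only on $m$. If $C_m\eta\le1/2$, it follows that $\|x'-x\|\le2\|\pi(x'-x)\|+2C_m\varepsilon$. To finish, cover $\pi([0,1]^m)$ by $C\varepsilon^{-j}$ balls of radius $\varepsilon$. ∎

Put $D=j+1$ and $p=s(D+1)$. Let $g^{(i)}$ be the system with $g_i$ removed. Write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation conditional on $g^{(i)}$. Every $i$-critical cube is active for $g^{(i)}$.

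**Lemma 7.** *Let $C_1=(2D+2)\sqrt m$.*

*(a) For a cube $Q$ of side $t$, we have $\mathbb P_i(Q\text{ is }i\text{-critical})\le Ct^{D+2}$.*

*(b) Let $Q_0,\dots,Q_D$ be cubes of side $t$ whose centres have width $\omega\ge C_1t$. Then*

$$\mathbb P_i(Q_0,\dots,Q_D\text{ are all }i\text{-critical})\le Ct^p\omega^{-D}.$$

*Proof.* (a) We may assume that $Q$ is active for $g^{(i)}$. Fix $x_0\in Q$ with $|g_k(x_0)|\le t^s$ for $k\ne i$. If $Q$ is $i$-critical, let $H=g_i+\sum_{k\ne i}\lambda_kg_k$ be the combination in (4). Since $\nabla H$ is $C$-Lipschitz and $s\ge2$, we have $|H(x_0)|\le Ct^2$ and $\|\nabla H(x_0)\|\le Ct$.

Thus $\nabla g_i(x_0)$ is within $Ct$ of the span of the other gradients at $x_0$, which has codimension at least $D$. This has probability at most $Ct^D$. In addition $|g_i(x_0)|\le Ct^2$, which has probability at most $Ct^2$ given $\nabla\ell_i$.

(b) Let $\psi_0,\dots,\psi_D$ be the barycentric coordinates with respect to the centres, composed with the orthogonal projection onto their affine hull. Then $\sum_b\psi_b=1$ and $\|\nabla\psi_b\|\le1/\omega$. In the space of coefficients, the $\psi_b$ span a parallelepiped of volume at most $\omega^{-D}$. Indeed, replace $\psi_0$ by $1$, remove the constant terms of the others, and use Hadamard's inequality.

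Put $\delta=t^s$ and fix any affine $\ell_i$. Let $\mathcal T$ be the set of $\tau\in\mathbb R^{D+1}$ for which all the $Q_a$ are $i$-critical when $g_i$ is replaced by $g_i+\sum_b\tau_b\psi_b$. By Fubini's theorem on the cosets of the span of the $\psi_b$, it is enough to prove that $|\mathcal T|_{D+1}\le C\delta^{D+1}$.

Let $P_{a,k}$ be the Taylor polynomial of $g_k$ on $Q_a$, and put $H_a(\tau,y)=P_{a,i}(y)+\sum_b\tau_b\psi_b(y)$. Let $\Sigma$ be the set of all $(\tau,(y_a,\lambda_a)_{a=0}^D)$, with $y_a\in Q_a$ and $\lambda_a\in[-1,1]^{r-1}$, such that for every $a$,

$$|H_a(\tau,y_a)|\le C\delta,\qquad|P_{a,k}(y_a)|\le C\delta\quad(k\ne i),$$

$$\Big\|\nabla_yH_a(\tau,y_a)+\sum_{k\ne i}\lambda_{a,k}\nabla P_{a,k}(y_a)\Big\|\le C\delta/t.$$

By (1), the projection of $\Sigma$ onto the $\tau$ variable contains $\mathcal T$. The set $\Sigma$ is semialgebraic of bounded complexity.

Join two points of one component of $\Sigma$ by a path as in (S1). Along it, the chain rule and the last inequality give

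$$\Big|\sum_b\psi_b(y_a)\dot\tau_b\Big|\le\big|\dot H_a\big|+\sum_{k\ne i}\big|\dot P_{a,k}\big|+C\frac\delta t\|\dot y_a\|.$$

By (S1), the total variations of $H_a$ and $P_{a,k}$ are at most $C\delta$, and that of $y_a$ is at most $Ct$. So the integral of the right-hand side is at most $C\delta$.

Each entry of the matrix $(\psi_b(y_a))_{a,b}$ differs from that of the identity by at most $\sqrt m\,t/\omega\le1/(2D+2)$. Its inverse therefore has norm at most 2, and $\int\|\dot\tau\|\le C\delta$. As $\Sigma$ has at most $C$ components, $\mathcal T$ is covered by $C$ balls of radius $C\delta$. ∎

#### 5.3.2 Proof of Proposition 2

We use induction on $r$. For $r=0$ we have $V=1$. Let $r\ge1$ and put $V_i=V(g^{(i)})$. The system $g^{(i)}$ has $D$ in place of $j$, so by the induction hypothesis $V_i$ has tail exponent $s(D+2)>p$. Hence

$$\mathbb EV_i^p\le C.\tag{6}$$

*Step 1: reduction to critical cubes.* For a cube $R$, let $U^i_\nu(R)$ be the number of its $i$-critical descendants of generation $\nu$. Put

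$$\varphi^i_\nu(R)=\frac{U^i_\nu(R)}{V_i2^{\nu D}}\in[0,1],\qquad\Phi^i_\nu=\max_R\varphi^i_\nu(R),\qquad Y_i=\sum_\nu2^\nu\Phi^i_\nu.$$

Take an active descendant of $R$ of generation $\nu$, and consider the chain of cubes leading to it from $R$. There are three possibilities: $R$ is not critical; the descendant itself is critical; or the chain contains a non-critical child of a critical cube. By Lemma 6, the number of such descendants is therefore at most

$$C2^{\nu j}+C\sum_i\sum_{\nu'\le\nu}2^{(\nu-\nu')j}\,U^i_{\nu'}(R).$$

Since $D=j+1$, this gives

$$V(g)\le C+C\sum_iV_iY_i.\tag{7}$$

Now fix $i$, condition on $g^{(i)}$, and drop the superscript $i$. For a cube $R$ of side $w$, put $t=2^{-\nu}w$. Let $a_\nu(R)$ be the number of its descendants of side $t$ that are active for $g^{(i)}$. By the definition of $V_i$,

$$a_\nu(R)\le V_i2^{\nu D},\qquad\sum_{R\text{ of side }w}a_\nu(R)\le V_i2^{\nu D}w^{-D}.\tag{8}$$

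*Step 2: a first moment.* Bound the maximum over $R$ by a sum. Lemma 7(a) and (8) give

$$\mathbb E_i\Phi_\nu\le C\sum_ww^{-D}(2^{-\nu}w)^{D+2}\le C2^{-\nu(D+2)}.\tag{9}$$

*Step 3: tuples.* Fix $R$ and $\nu$, and write $\varphi=\varphi_\nu(R)$. Let $t\le u\le w$. The $u$-neighbourhood of a flat of dimension at most $D-1$ meets at most $C(w/u)^{D-1}$ subcubes of $R$ with side in $[u,2u)$. Each of these contains at most $CV_i(u/t)^D$ cubes of side $t$ that are active for $g^{(i)}$. So the neighbourhood contains at most $CV_i2^{\nu D}u/w$ centres of $i$-critical descendants of $R$ of side $t$.

Take $u=c\varphi w$, with $c$ small. If $\varphi>C_22^{-\nu}$, where $C_2=C_1/c$, then $u\ge C_1t$. By Lemma 1, at least half of the $(D+1)$-tuples of these centres then have width at least $u$. Hence, on the event $\{\varphi>C_22^{-\nu}\}$,

$$c\,(V_i2^{\nu D})^{D+1}w^D\varphi^{2D+1}\le\sum\omega^D\,\mathbf 1\{Q_0,\dots,Q_D\text{ are all }i\text{-critical}\}.$$

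The sum runs over the tuples of descendants of $R$ of side $t$ that are active for $g^{(i)}$ and whose centres have width $\omega\ge C_1t$. By Lemma 7(b), its conditional expectation is at most $Ct^pa_\nu(R)^{D+1}$. Using both parts of (8), we obtain

$$\sum_{R\text{ of side }w}\mathbb E_i\big[\varphi_\nu(R)^{2D+1};\ \varphi_\nu(R)>C_22^{-\nu}\big]\le Ct^pw^{-2D}=C2^{-\nu p}w^{p-2D}.$$

Since $p>2D$, we can sum over the dyadic values of $w$ to get

$$\mathbb E_i\big[\Phi_\nu^{2D+1};\ \Phi_\nu>C_22^{-\nu}\big]\le C2^{-\nu p}.\tag{10}$$

*Step 4: conclusion.* We have $Y_i\le Y'+Y''$, where

$$Y'=\sum_\nu2^\nu\Phi_\nu\mathbf 1\{\Phi_\nu>C_22^{-\nu}\},\qquad Y''=\sum_\nu\min(C_2,2^\nu\Phi_\nu).$$

Since $2D+1<p$, Lemma 2 and (10) give $\mathbb P_i(Y'>T)\le CT^{-p}$. By (9) and Minkowski's inequality,

$$(\mathbb E_iY''^{\,p})^{1/p}\le C\sum_\nu2^{-\nu(D+1)/p}\le C.$$

Thus $\mathbb P_i(Y_i>T)\le CT^{-p}$ for all $T>0$, with a deterministic constant. It follows that $\mathbb P(V_iY_i>T)\le CT^{-p}\,\mathbb EV_i^p$. Together with (6) and (7), this proves the proposition. ∎

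#### 5.3.3 Proof of Theorem 2, part 1

Cover $M$ by finitely many pieces, each of which is, after a similarity, the graph over $[0,1]^m$ of a $\Lambda^s$ map $F$. Use (F2) with $r=m-j$, and write $A=(A',A'')$. The section of a piece is the image, under the Lipschitz map $x\mapsto(x,F(x))$, of the zero set of

$$g(x)=A''F(x)+A'x-b.$$

Only bounded values of $b$ give a non-empty section. Divide $g$ by a constant depending on $F$, so that the components of $A''F$ have norm at most 1 and the entries of $(A',b)$ lie in $[-1,1]$. For fixed $A''$, apply (5) and Proposition 2. Integrating over $A''$ and adding the pieces gives the tail bound.

The remaining assertions follow by taking a ball that contains $M$, since the flats meeting $M$ have finite measure. ∎

### 5.4 Proof of Theorem 3

Put $D=j+1$ and $p=s(D+1)$. Start with a smooth convex body in $\mathbb R^{m+1}$ whose boundary contains $[0,1]^m\times\{0\}$. Write points of $\mathbb R^{m+1}$ as $(x,z)$, with $x=(u,v)\in\mathbb R^D\times\mathbb R^{m-D}$.

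Choose smooth functions $\chi_n$, $n\ge1$, with disjoint supports in $(0,1)^m$, such that $\chi_n=1$ on a cube $U_n\times W_n$. Put

$$F(x)=\sum_na_nh_n^s\,\chi_n(x)\sin(u_1/h_n).$$

For each $n$, the $\Lambda^s$ norm of $h^s\chi_n\sin(u_1/h)$ is bounded uniformly in $h\in(0,1]$. We can therefore fix $a_n>0$ so that, for every choice of the $h_n$, the series converges absolutely in $\Lambda^s$ and its sum is small. For integer $s$ it also converges in $C^s$.

Replace the flat part of the boundary by the graph of $F$. This gives a compact hypersurface $M$ of $\mathbb R^{m+1}$, which bounds a set satisfying both rolling conditions. Regard $\mathbb R^{m+1}$ as the subspace $\{z'=0\}$ of $\mathbb R^d$, where $z'\in\mathbb R^{d-m-1}$.

Consider the flats on which $(v,z)$ is an affine function of $(u,z')$, with coefficients in $[-1,1]$. They have codimension $m-j$. On $\{z'=0\}$ they take the form $v=A(u)$, $z=\ell(u)$. Let $\mathcal E_n$ be the set of those for which $A(U_n)\subset W_n$ and every coefficient of $\ell$ is at most $a_nh_n^s/(2D+2)$ in absolute value. By (F1),

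$$\mu(\mathcal E_n)\ge c_nh_n^p,$$

where $c_n\in(0,1/2]$ does not depend on $h_n$.

For $E\in\mathcal E_n$ we have $|\ell|\le a_nh_n^s/2$ on $U_n$. So on every segment of $U_n$ parallel to the $u_1$ axis, the equation $a_nh_n^s\sin(u_1/h_n)=\ell(u)$ has a solution in each period. The $j$-dimensional measure of a set is at least the integral of the multiplicity of its projection onto $(u_2,\dots,u_D)$. After decreasing $c_n$, we therefore have $|M\cap E|_j\ge c_n/h_n$ for all small $h_n$.

Choose $h_n\le c_n^n$ small enough for this to hold. For $q>p$,

$$\int|M\cap E|_j^q\,d\mu\ge c_n^{q+1}h_n^{p-q}\ge c_n^{\,q+1-n(q-p)}\longrightarrow\infty.\qquad∎$$

### 5.5 Proofs of the corollaries

**Proof of Corollary 1.** Since $I_N-I$ is an average of iid centred variables, it is enough to show that $\int\tilde n^4d\mu\le C(d,R,\alpha)$. For $\check n_\alpha$, this is Theorem 1 applied to $C_\alpha(\mathcal X)\subset B(0,R)$.

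For $\hat n_\varepsilon$, put $S'=B(S,\varepsilon)$, so that $B(\mathcal X,\varepsilon)\subset S'\subset B(\mathcal X,2\varepsilon)$. Each component counted by $\hat n_\varepsilon(L)$ contains a component of $L\cap S'$, and hence a point of $\partial S'$. Thus $\hat n_\varepsilon(L)\le2\,\#(\partial S'\cap L)$.

Let $y\in\partial S'$, and let $x$ be a nearest point of $S$. The open ball of radius $\varepsilon$ about $y$ misses the inside ball at $x$. So $y=x+\varepsilon\eta$, where $\eta$ is the outer normal at $x$. The open ball of radius $\alpha-\varepsilon$ about $x+\alpha\eta$ misses $S'$ and has $y$ on its boundary. Hence $S'$ satisfies the outside $\alpha/2$-rolling condition, and Theorem 1 applies. ∎

**Proof of Corollary 2.** By compactness, it is enough to work near a point $x_0$. Let $\xi_k=(X_k(x_0),\nabla X_k(x_0))$. Gaussian regression gives

$$X_k=\sum_{a=0}^m\xi_{k,a}\phi_a+R_k,$$

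where the $\phi_a$ are deterministic and $(R_k)_k$ is independent of $(\xi_k)_k$. By Fernique's theorem, the local $\Lambda^s$ norms of $X_k$ have Gaussian tails. Hence the $\phi_a$ are locally in $\Lambda^s$, and the local norms of $R_k$ have Gaussian tails.

At $x_0$, the functions $\phi_0,\dots,\phi_m$ have the same values and gradients as $1$ and the coordinates of $x-x_0$. So $y=(\phi_1,\dots,\phi_m)/\phi_0$ is a $\Lambda^s$ chart near $x_0$. Divide the fields by $\phi_0$, pass to this chart, rescale and cut off. We are left with the zeros in $[0,1]^m$ of $f+\ell$, where $f$ and $\ell$ are independent, $\|f\|_s$ has a Gaussian tail, and $\ell$ is affine with non-degenerate Gaussian coefficients.

Let $W$ be the maximum of $1$, $\|f\|_s$ and the absolute values of the coefficients of $\ell$. On the event $2^{n-1}<W\le2^n$, divide by $2^n$ and apply Proposition 2 conditionally on $f$, or Proposition 1 if $r=1$. The density of $2^{-n}\ell$ is at most $C2^{nr(m+1)}$, where the constants now depend on the field. For $n\ge1$, this event implies that either $\|f\|_s$ or a coefficient of $\ell$ exceeds $2^{n-1}$ in absolute value. Each alternative contributes a further factor $Ce^{-c4^n}$. Summing over $n$ proves both upper bounds.

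For the example, take $F$ from Section 5.4 with $d=m+1$, take $U_0=[0,1]^m$, and put

$$X_k(x)=\zeta_{k,0}+\sum_{a=1}^m\zeta_{k,a}x_a+\zeta_{k,m+1}F(x),$$

with iid standard normal coefficients. The zero set is the projection of the section of the graph of $F$ by a random flat. The law of this flat comes from the uniform law on linear subspaces of $\mathbb R^{m+2}$, so it has a positive continuous density in the charts of (F1). The lower bound of Section 5.4 therefore applies. ∎
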